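# The Sample Complexity of Safe Derivative-Free Policy Optimization for Decentralized Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the number of samples needed to find a static decentralized linear quadratic controller with $\|\nabla J\|^2\le\epsilon$. We consider learners of the type introduced by Li, Tang, Zhang and Li: they run static controllers from a reset state under fresh noise, learn from stage costs only, and never run a controller whose cost exceeds twenty times the initial cost. For $n_K$ controller parameters, the ZODPO algorithm of those authors has a guarantee of order $n_K^3\epsilon^{-4}$, times a factor depending on the plant and the network. We prove that the optimal complexity is
$$\widetilde\Theta\big(\min\{n_K^2\epsilon^{-3/2},\ n_K^3\epsilon^{-1}\}\big)$$
over plants with polylogarithmic regularity constants, provided that $n_K$ and $1/\epsilon$ both exceed a fixed power of $\log(n_K/\epsilon)$. The lower bound uses linear plants that force the learner to solve up to $\widetilde\Omega(n_K)$ estimation problems one after another. Two algorithms match it. The first is distributed and uses only local storage. The second uses exponential computation at one agent.

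## 1 Introduction

Derivative-free policy optimization tunes a controller by running it, recording the cost, and adjusting the gains. For centralized linear quadratic (LQ) control, gradient dominance lets this approach reach the optimum [2, 3]. In decentralized control each agent sees only part of the state, gradient dominance can fail, and the stabilizing set can have exponentially many components [4]. The usual goal is then an approximate stationary point.

Li, Tang, Zhang and Li [1] gave a finite-sample guarantee for this problem. Their algorithm, ZODPO, finds a controller with $\|\nabla J\|^2\le\epsilon$ using
$$O\Big(\frac{n_K^3}{\epsilon^4}\max\Big\{n\beta_0^2,\frac{N}{1-\rho_W}\Big\}\Big)\tag{1}$$
samples. Here $n$ is the state dimension, $N$ the number of agents, $\rho_W$ the consensus rate, and $\beta_0$ a mixing constant. They trace a factor $n_K^2$ to gradient variance, in line with Shamir's lower bound [11], and the third factor of $n_K$ to estimation bias.

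One might hope that a better algorithm needs only $n_K^2/\epsilon$ samples, the price of one accurate gradient. Lower bounds for general smooth functions do not rule this out. An LQ objective is a special rational function, and the distribution of a stage cost can reveal more than its mean.

### 1.1 Our contributions

All results concern learners that, like ZODPO, use only cost observations from static controllers and stay in a fixed sublevel set of $J$.

Our main result is the lower bound
$$\widetilde\Omega\Big(\frac{n_K^2}{\epsilon}\min\{n_K,\epsilon^{-1/2}\}\Big),$$
valid when the minimum exceeds a fixed power of $\log(n_K/\epsilon)$. It holds even with unlimited communication and computation. The hard plants satisfy the assumptions of [1], and the regularity constants of [1] are polylogarithmic on them.

We then match both branches up to logarithmic factors. A distributed variance-reduced method uses $\widetilde O(n_K^2\epsilon^{-3/2})$ samples. A computationally expensive method that predicts gradients by online regression uses $\widetilde O(n_K^3/\epsilon)$ samples. The complexity therefore changes form at $\epsilon\approx n_K^{-2}$.

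### 1.2 Related work

a) *Learning structured controllers.* Furieri, Zheng and Kamgarpour [5] obtain global guarantees under local gradient dominance. Jing et al. [6] reach stationary points by zero-order block coordinate descent. Takakura and Sato [7] need $\widetilde O(\epsilon^{-3})$ rollouts, in our squared-gradient convention, for a continuous-time problem with random initial states.

b) *Lower bounds in control.* The bounds in [8, 9] measure the difficulty of estimating a plant near a fixed instance. Those in [10] concern stationarity in a black-box policy gradient model. We know of no earlier statistical lower bound that exhibits the price of nonconvexity on actual LQ plants.

c) *Zero-order and nonconvex optimization.* Quadratic dependence on dimension under noisy function values goes back to [11]. For highly smooth functions on $\mathbb R^d$, the stationarity bound of [12] approaches $d^2\epsilon^{-2}$ as smoothness grows. Hidden chains for stationarity lower bounds come from [13, 14], and the exponent $3/2$ appears for stochastic higher-order oracles in [15]. Joint dependence on dimension and accuracy for general objectives is studied in [16]. None of these works requires the objective or its noise to come from a linear system.

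d) *Borrowed tools.* We use Valiant's amplification formula [17] and the classical idea of frequency-division multiplexing. Algorithm 1 adapts recursive gradient estimation [15, 18], with high-order differences in the tradition of [19]. Algorithm 2 uses exponential weights [20]; guiding decisions by online regression follows [21].

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $e_i$ is a coordinate vector. We take $\epsilon\le1$ and put $\ell=\lceil\log(8n_K/\epsilon)\rceil$. Tildes hide powers of $\ell$. *Markov's polynomial inequality* states that a polynomial of degree $k$ bounded by $1$ on $[-1,1]$ has derivative bounded by $k^2$ there.

## 2 Problem Formulation

We use the control problem of [1]. The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad w(t)\overset{\text{iid}}\sim\mathcal N(0,\Sigma_w).$$
Agent $i$ applies $u_i(t)=K_ix_{\mathcal I_i}(t)$, where $\mathcal I_i\subseteq\{1,\dots,n\}$ and $K_i\in\mathbb R^{m_i\times n_i}$. It receives the cost
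$$c_i(t)=x(t)^\top Q_ix(t)+u(t)^\top R_iu(t).$$
The vector $\mathsf K\in\mathbb R^{n_K}$ collects all gains, and $A_{\mathsf K}$ is the closed-loop matrix. Put $c(t)=\frac1N\sum_ic_i(t)$, and let $J(\mathsf K)=\lim_t\mathbb Ec(t)$ for stabilizing $\mathsf K$. The agents exchange scalars over a connected graph.

**Assumption 1.** The pair $(A,B)$ is controllable, $\Sigma_w\succ0$, and $Q_i,R_i\succeq0$. The averages $Q$ and $R$ of the local cost matrices are positive definite.

**Assumption 2.** A stabilizing $\mathsf K_0$ is given. Costs are scaled so that $J_0:=J(\mathsf K_0)\in[3,5]$.

The following constants are those of [1]. Let $\mathcal Q^0=\{J\le10J_0\}$ and $\mathcal Q^1=\{J\le20J_0\}$. Choose $\xi_0\le1$ and $\phi_0$ such that $\mathsf K\in\mathcal Q^0$ and $\|\mathsf K'-\mathsf K\|\le\xi_0$ imply
$$\mathsf K'\in\mathcal Q^1,\qquad\|\nabla J(\mathsf K')-\nabla J(\mathsf K)\|\le\phi_0\|\mathsf K'-\mathsf K\|.$$
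Let $\Sigma_{\mathsf K}$ be the stationary state covariance. Put $\hat A_{\mathsf K}=\Sigma_{\mathsf K}^{-1/2}A_{\mathsf K}\Sigma_{\mathsf K}^{1/2}$ and $\tilde\rho_{\mathsf K}=(1+\rho(A_{\mathsf K}))/2$, where $\rho$ is the spectral radius. Define
$$\Xi_{\mathsf K}=\sum_{t\ge0}\tilde\rho_{\mathsf K}^{-2t}\hat A_{\mathsf K}^t(\hat A_{\mathsf K}^t)^\top,\qquad\beta_0=\sup_{\mathsf K\in\mathcal Q^1}\frac{\|\Xi_{\mathsf K}\|\,\|\Xi_{\mathsf K}^{-1}\|}{(1-\tilde\rho_{\mathsf K})^2}.$$
By [1, Lemma 8], $\|\hat A_{\mathsf K}^t\|^2\le\|\Xi_{\mathsf K}\|\|\Xi_{\mathsf K}^{-1}\|\tilde\rho_{\mathsf K}^{2t}$. Hence
$$\|\hat A_{\mathsf K}^t\|^2\le\beta_0e^{-2t/\sqrt{\beta_0}}\qquad(\mathsf K\in\mathcal Q^1).\tag{2}$$

A *derivative-free learner* works in episodes. In each episode it chooses $\mathsf K$, resets the state to zero, and runs $\mathsf K$ under fresh noise. After each time step it sees all local costs and decides whether to continue. Its decisions depend only on observed costs and its own randomness. One time step counts as one *sample*.

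The learner *succeeds* if its output $\hat{\mathsf K}$ and every controller it runs lie in $\mathcal Q^1$, and $\|\nabla J(\hat{\mathsf K})\|^2\le\epsilon$.

Finally, $\mathcal P_C$ is the class of instances with $n_K$ parameters that satisfy Assumptions 1–2 and the following conditions:

- $\mathsf K_0=0$ and $N\le n_K+1$.
- The numbers $\phi_0$, $1/\xi_0$, $\beta_0$, $n/n_K$ and the absolute entries of $A,B,\Sigma_w,Q,R$ are at most $\ell^C$.

## 3 Algorithm Design

This section describes the algorithms that attain the lower bound.

### 3.1 Review: ZODPO

ZODPO perturbs the gains randomly, averages the resulting costs over time and over the network, and takes a stochastic gradient step. It is a derivative-free learner. The proof of [1, Theorem 1] shows that, for small $\epsilon$, it succeeds in our sense with probability at least $3/4$ within the budget (1).

### 3.2 Unbiased Gradients of a Polynomial Surrogate

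Given $\xi_0$ and an upper bound on $\beta_0$, also denoted $\beta_0$, set
$$H=\Big\lceil C_0\sqrt{\beta_0}\log\frac{\beta_0}{\xi_0\epsilon}\Big\rceil,\quad r=\frac{\xi_0}2,\quad\phi=\frac{1600H^4}{\xi_0^2},\quad\sigma=\frac{C_0H^3}{\xi_0},$$
where $C_0$ is a large absolute constant. Let $f(\mathsf K)=\mathbb Ec(H)$ for an episode run with $\mathsf K$. This is a polynomial of degree at most $2H$.

Let $\theta_0,\dots,\theta_{2H}$ be the zeros of the Chebyshev polynomial $T_{2H+1}$, with Lagrange basis $\pi_0,\dots,\pi_{2H}$. A *sweep* at $\mathsf K$ returns the vector
$$\hat g_i(\mathsf K)=\frac1r\sum_k\pi_k'(0)\,\hat c(\mathsf K+r\theta_ke_i),\qquad i=1,\dots,n_K,$$
where each $\hat c$ is the value of $c(H)$ in a separate episode. A sweep uses $n_KH(2H+1)$ samples. Interpolation is exact, so $\mathbb E\hat g(\mathsf K)=\nabla f(\mathsf K)$.

### 3.3 Our Algorithms

**Algorithm 1 (recursive estimation).** Put $\eta=\sqrt\epsilon/(8\phi)$, $m=\lceil r/\eta\rceil$ and $S=\lceil41/(\eta\sqrt\epsilon)\rceil$. The batch size $n_b$ is fixed in Section 6.1. For $s=0,\dots,S-1$:

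1. If $m$ divides $s$, let $g_s$ be the average of $mn_b$ sweeps at $\mathsf K_s$. Otherwise let $g_s-g_{s-1}$ be the average of $n_b$ independent copies of
$$\sum_k\big(\pi_k(\eta/r)-\pi_k(0)\big)\,\hat g(\mathsf K_{s-1}+r\theta_kU_{s-1}).\tag{3}$$
2. If $\|g_s\|\le\frac38\sqrt\epsilon$, output $\mathsf K_s$.
3. Otherwise put $U_s=-g_s/\|g_s\|$ and $\mathsf K_{s+1}=\mathsf K_s+\eta U_s$.

**Algorithm 2 (predicted gradients).** The step size $\eta$, the number of iterations $S$, and a finite set $\mathcal F$ of candidate polynomials are fixed in Section 6.2. All candidates start with weight one. For $s=0,\dots,S-1$:

1. Take one sweep $\hat g$ at $\mathsf K_s$.
2. For $i=1,\dots,n_K$ in order, let $p_{f'}$ be $\partial_if'(\mathsf K_s)$ clipped to $[-\sigma,\sigma]$, for each $f'\in\mathcal F$. Let $g_{s,i}$ be the weighted mean of these predictions. Then multiply the weight of $f'$ by $\exp(-(p_{f'}-\hat g_i)^2/(8\sigma^2))$.
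3. Put $\mathsf K_{s+1}=\mathsf K_s-\eta g_s$.

Output a uniformly random member of $\mathsf K_0,\dots,\mathsf K_{S-1}$.

## 4 Theoretical Analysis

**Theorem 1 (Main result).** There is an absolute constant $C$ with the following property. Suppose $\min\{n_K,\epsilon^{-1/2}\}\ge\ell^C$. Then there is a distribution on $\mathcal P_C$ under which every derivative-free learner using at most
$$\ell^{-C}\,\frac{n_K^2}{\epsilon}\min\{n_K,\epsilon^{-1/2}\}$$
samples succeeds with probability at most $0.1$.

**Theorem 2 (Matching upper bounds).** Under Assumptions 1–2, both algorithms succeed with probability at least $0.9$.

1. Algorithm 1 uses at most $H^{O(1)}\xi_0^{-3}\,n_K^2\epsilon^{-3/2}$ samples. Agent $i$ stores $O(1+m_in_i)$ numbers, apart from its list of neighbors.
2. Suppose a known $\Gamma\ge2$ bounds $n$, $n_K$ and the absolute entries of $A,B,\Sigma_w,Q,R,\mathsf K_0$. Then Algorithm 2 uses at most $H^{O(1)}\xi_0^{-2}(\log\Gamma)\,n_K^3\epsilon^{-1}$ samples.

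Both algorithms run on a spanning tree with one scalar per link per round. If $N=O(n_K)$, the same bounds hold for the number of communication rounds.

We make several comments on these results.

- **Optimal complexity.** Fix any $C'\ge C$. In the range of Theorem 1, the least budget that gives success probability $3/4$ on all of $\mathcal P_{C'}$ is
$$\widetilde\Theta\big(\min\{n_K^2\epsilon^{-3/2},\ n_K^3\epsilon^{-1}\}\big).$$
Consequently, a guarantee $\widetilde O(n_K^a\epsilon^{-b})$ is achievable throughout this range exactly when $a\ge2$, $b\ge1$ and $a+2b\ge5$.

- **The third power of $n_K$.** Algorithm 1 removes the factor that [1] attributes to bias. Nevertheless, any guarantee linear in $1/\epsilon$ must be cubic in $n_K$. The factor returns because the learner can be made to solve nearly $n_K$ estimation problems in sequence.

- **Why the rate changes.** The surrogate $f$ is determined by $O(n_K^2H^2)$ numbers, however many hidden states there are. This limits the total prediction error of Algorithm 2.

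- **Scope.** Theorem 1 does not cover learners that use state measurements for learning, inject additive inputs, reuse noise across episodes, or leave $\mathcal Q^1$. In the hard instances, $Q$, $R$ and $\Sigma_w$ have eigenvalues as small as $\exp(-\ell^{O(1)})$. One agent with no measurements is included to ensure controllability.

## 5 Proof of Theorem 1

*Notations.* By enlarging $C$, we may assume that $\ell$ exceeds any given constant. All $o(1)$ terms are uniform as $\ell\to\infty$, and implicit constants do not depend on $C$. A quantity is *negligible* if its size is $e^{-\Omega(\ell^2)}$. It stays negligible when multiplied by a fixed power of $n_K/\epsilon$.

*Proof Outline.* The proof has five parts.

(a) Realize a class of sums of squares as LQ costs.

(b) Construct a random function in this class and check its regularity.

(c) Show that a stationary point must contain every one of $L$ hidden keys.

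(d) Show that the next key stays invisible until a hidden direction has been found.

(e) Show that finding each direction takes $\widetilde\Omega(n_K^2/\epsilon)$ samples.

**Remark 1.** Two difficulties distinguish the construction from [13–15]. First, each hidden direction must have dimension nearly $n_K$, so all stages must reuse one block of gains. Second, each gain multiplies only one signal, yet it must both take part in a hidden computation and be tied to other gains. We carry out these two tasks in different frequency bands.

### 5.1 Realizing Circuits as LQ Plants

A *circuit* has nodes on levels $0,\dots,h$. Level $0$ is a single node of value $1$. Every other node forms a linear combination of values on the preceding level. A *gain node* then multiplies this combination by its own parameter $\mathsf K_i$. Each parameter belongs to exactly one node. Level $h$ has no gain nodes, and its values form the output vector $P(\mathsf K)$.

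**Lemma 1 (Realization).** Consider a circuit and a matrix $E$. Suppose that $h$, the absolute weights and the absolute entries of $E$ are at most $\ell^{O(1)}$. Suppose also that the numbers of nodes and of rows of $E$ are at most $n_K\ell^{O(1)}$. Put
$$F(\mathsf K)=3+\|P(\mathsf K)\|^2+\|E\mathsf K\|^2.$$
There is an instance with $N=n_K+1$ and identical local costs such that:

1. Assumption 1 holds and every controller is stabilizing. The numbers $\beta_0$, $n/n_K$ and all absolute matrix entries are at most $\ell^{O(1)}$.
2. $J(\mathsf K)\le90$ implies $F(\mathsf K)\le100$. On $[-2,2]^{n_K}$, the function $J-F$, its gradient and its Hessian are negligible.
3. In every episode,
$$c(t)=\chi(t)+\big(P_1\gamma_+(t)+\nu(t)\big)^2+\sum_{i\ge2}P_i^2\gamma_+(t)^2+\|E\mathsf K\|^2\gamma_-(t)^2+\Delta(t).\tag{4}$$

In (4), the variables $\chi(t)\sim\chi_2^2$ and $\nu(t)\sim\mathcal N(0,1)$ are independent and fresh at each step, and $\chi(t)$ affects nothing else. The processes $\gamma_\pm$ are obtained from a separate noise coordinate by filters depending only on $h$ and $\ell$. If $\|\mathsf K\|_\infty\le2$ and all standardized noise coordinates so far, other than those in $\chi$, have size at most $\ell$, then $\Delta(t)$ is negligible and $|\gamma_+(t)|\le\Lambda$, where $\Lambda=\ell^{O(1)}$.

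The proof is in Appendix A.

### 5.2 Constructing the Hard Function

Let $q$ be the power of $4$ in $[\ell^4,4\ell^4)$.

**Lemma 2 (Switches).** For $\theta\in\{0.2,0.9\}$ there is a formula $\mathsf S:[-2,2]^q\to[0,1]$ that reads each argument once and has all partial derivatives in $[0,1]$. Moreover:

- If all arguments are at most $\theta-0.05$, then $\mathsf S$ and its partial derivatives are negligible. We call the switch *off*.
- If all arguments are at least $\theta+0.05$, then $1-\mathsf S$ and its partial derivatives are negligible. We call the switch *on*.

*Proof.* Following [17], take a complete 4-ary tree with $q$ leaves and gates $1-(1-y_1y_2)(1-y_3y_4)$. An argument $s$ enters its leaf as $y_*+(s-\theta)/10\in[0,1]$, where $y_*=(\sqrt5-1)/2$. The result is multi-affine, nondecreasing and $[0,1]$-valued.

On equal inputs, a gate acts as $\psi(y)=1-(1-y^2)^2$. Its fixed points in $[0,1]$ are $0,y_*,1$, and it moves other points away from $y_*$. A constant number of levels therefore takes $y_*\mp0.005$ to within $1/8$ of $0$ and $1$, respectively. Since $\psi(y)\le2y^2$ and $1-\psi(y)\le4(1-y)^2$, the error after $\log_4q$ levels is $2^{-\Omega(\sqrt q)}$. Monotonicity extends this to unequal inputs.

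Each partial derivative equals a difference quotient over an interval of length one. In the on and off cases, this interval can be chosen inside the relevant region. This gives all the derivative bounds. ∎

Write $\mathsf S_{\rm lo}$ and $\mathsf S_{\rm hi}$ for the switches with $\theta=0.2$ and $\theta=0.9$. Set
$$M=2q^2,\quad d=\Big\lfloor\frac{n_K}{2M}\Big\rfloor,\quad L=\big\lfloor q^{-8}\min\{n_K,\epsilon^{-1/2}\}\big\rfloor,\quad\delta=q^2\sqrt\epsilon.$$
For large $C$ we have $L\ge1$ and $d\ge q$.

The construction has a search block $p\in\mathbb R^d$, a pointer block $b\in\mathbb R^L$, and key blocks $z_1,\dots,z_L\in\mathbb R^q$. For each block $X$, the vector $\mathsf K$ contains $M$ freely varying *copies* $X^1,\dots,X^M$, with mean $\bar X$. These take $M(d+L+Lq)\le n_K$ coordinates. The remaining coordinates form $\mathsf K_{\rm sp}$.

Independently draw directions $v_j\sim\mathcal N(0,I_d/d)$ and keys $\omega_j$ uniform on $\{\pm q^{-1/2}\}^q$, for $j=1,\dots,L$. Call the draw *regular* if $|\|v_j\|-1|\le1/\ell$ for all $j$. An irregular draw has negligible probability. Lemmas 3–5 concern regular draws.

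Define
$$s_j=\langle\omega_j,z_j\rangle,\qquad a_j=\mathsf S_{\rm hi}(s_j),\qquad a_0=1,\qquad a_{L+1}=0,$$
$$\vartheta=\sum_{j=1}^L\mathsf S_{\rm hi}(b_j)\langle v_j,p\rangle,\qquad G_j=\mathsf S_{\rm hi}(b_j)\,\mathsf S_{\rm hi}(\vartheta),$$
and
$$V=\sum_{j=1}^L\Big\{q^5s_j\mathsf S_{\rm lo}(s_j)+a_{j+1}s_j+a_{j-1}(1-a_j)\big[q^3(b_j+\langle v_j,p\rangle)+s_jG_j\big]\Big\}.\tag{5}$$
Here $\mathsf S(y)$ means that each of the $q$ arguments is an occurrence of the expression $y$. Different occurrences are evaluated on copies assigned below.

The cost will decrease with $V$. The first term of (5) holds a key in place once it is found. The second fills in an earlier key if a later one is present. At the first missing key, the bracket pulls $(b,p)$ toward $(e_j,v_j)$. This opens the gate $G_j$, which then pulls $z_j$ toward $\omega_j$.

*The circuit.* Given a node of value $U$, we can multiply it by any read-once formula in unused parameters. Products are computed in cascade, and sums by feeding $U$ to each summand.

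To multiply $U$ by $\vartheta$, first multiply it by each coordinate of one copy of $p$ and form the $L$ values $U\langle v_j,p\rangle$. Multiply the $j$th value by $\mathsf S_{\rm hi}(b_j)$, using the $j$th coordinates of $q$ copies of $b$, and add. Thus $\mathsf S_{\rm hi}(\vartheta)$ needs $q$ copies of $p$, $q^2$ copies of $b$, and depth $O(q^2)$. We compute it once and feed it to all summands of (5).

One further copy $p^*$ supplies all the inner products in the square brackets. The rest of summand $j$ uses the $j$th coordinates of $q+1$ further copies of $b$, and $O(q)$ unused copies of $z_{j-1},z_j,z_{j+1}$.

The first $2q$ copies of each block are reserved for the barrier
$$\Pi_X=\prod_{\alpha=1}^q\langle X^{2\alpha-1},X^{2\alpha}\rangle.$$
In total, $M$ copies suffice. Unused parameters are attached to nodes that feed nothing. After inserting identity nodes to form levels, we have a circuit of depth $h=O(q^2)$ with $O(hn_K)$ nodes and output
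$$P=\big(1-\delta V,\ (\Pi_X)_X\big).$$
Its depth does not depend on the draw. Choose $E$ so that
$$F=3+(1-\delta V)^2+\sum_X\Pi_X^2+q^4\Big(\sum_{X,\alpha}\|X^\alpha-\bar X\|^2+\|\mathsf K_{\rm sp}\|^2\Big).\tag{6}$$
The hard distribution is obtained by applying Lemma 1 to a draw conditioned to be regular. Among $P$ and $E$, only $P_1$ depends on the draw.

Let $\mathcal U_k$ be the set on which
$$\|\bar X\|\le1+k/q,\qquad\|X^\alpha-\bar X\|\le k/q,\qquad\|\mathsf K_{\rm sp}\|\le k/q$$
for all blocks and copies. The $1/q$-neighborhood of $\mathcal U_k$ lies in $\mathcal U_{k+1}$.

On $\mathcal U_4$, at most one index has $\bar b_j>0.84$. Call it *selected*. For every other index, all switches $\mathsf S_{\rm hi}(b_j)$ are off. Hence $|\vartheta|\le1+o(1)$, every switch argument lies in $[-2,2]$, and
$$|\delta V|=O(\delta q^5L)=o(1).\tag{7}$$

**Lemma 3 (Regularity).** The instance belongs to $\mathcal P_C$ for an absolute constant $C$, and $\mathcal Q^1\subseteq\mathcal U_2$.

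*Proof.* Since $F(0)=4$, we have $J_0=4+o(1)$. Lemma 1 then gives $F\le100$ on $\mathcal Q^1$. By (6), the deviations between copies and their means, and the norm of $\mathsf K_{\rm sp}$, are at most $10/q^2$. If $\|\bar X\|>1+2/q$, every inner product in $\Pi_X$ is at least $1+3/q$. This would give $\Pi_X^2\ge(1+3/q)^{2q}>100$. Thus $\mathcal Q^1\subseteq\mathcal U_2$.

On $\mathcal U_4$, the polynomials $(1-\delta V)^2$ and $\Pi_X^2$ are $O(1)$ and have degree $O(q^2)$. Markov's polynomial inequality along lines bounds each Hessian by $q^{O(1)}$ on $\mathcal U_3$. The barriers involve disjoint variables, so their sum obeys the same bound. Therefore $\|\nabla^2J\|\le\phi_0=q^{O(1)}$ on $\mathcal U_3$.

For $\mathsf K\in\mathcal Q^0$, take a step of length $1/q$ against the gradient. Nonnegativity of $J$ gives $\|\nabla J(\mathsf K)\|\le10J_0q+\phi_0/q$. Taylor's theorem now gives a valid radius $\xi_0=q^{-O(1)}$. The remaining conditions follow from Lemma 1. ∎

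### 5.3 Locating the Stationary Points

**Lemma 4.** If $\mathsf K\in\mathcal U_2$ and $\|\nabla J(\mathsf K)\|^2\le\epsilon$, then $z_j^\alpha=\omega_j+o(1)$ for all $j$ and $\alpha$.

*Proof.* Let $\partial_X=\sum_\alpha\nabla_{X^\alpha}$, the derivative under a common shift of all copies of $X$. It annihilates the last term of (6). Since $\|\partial_XF\|\le2\sqrt{M\epsilon}=o(\delta)$,
$$\partial_X\Pi_X^2=2\delta(1-\delta V)\,\partial_XV+o(\delta).\tag{8}$$

*Alignment claim.* Suppose $\partial_XV=\mu(y+o(1))$ with $\mu\ge1/2$ and $\|y\|=1+o(1)$. Then every copy of $X$ equals $y+o(1)$.

Indeed, (7) and (8) give $\partial_X\Pi_X^2=2\delta\mu(y+o(1))$, which is not negligible. If $\|\bar X\|\le1-q^{-1/2}$, its norm would be at most $4q(1-q^{-1/2}/2)^{4q-1}$, which is negligible. Thus $\|\bar X\|=1+o(1)$, and all inner products in $\Pi_X$ are positive. It follows that
$$\partial_X\Pi_X^2=2\Pi_X^2\sum_{\alpha=1}^q\frac{X^{2\alpha-1}+X^{2\alpha}}{\langle X^{2\alpha-1},X^{2\alpha}\rangle}$$
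is a positive multiple of $\bar X+o(1)$. Comparing directions proves the claim.

The function $V$ depends on copies of $z_j$ only through their inner products with $\omega_j$. Hence $\partial_{z_j}V=\mu_j\omega_j$ for a scalar $\mu_j$. Call $j$ *solved* if $\langle\omega_j,\bar z_j\rangle\ge1/2$.

If $j$ is solved, then $\mathsf S_{\rm lo}(s_j)$ is on. The first term of summand $j$ contributes $(1+o(1))q^5$ to $\mu_j$, and all other terms contribute $O(q^4)$. The claim gives $z_j^\alpha=\omega_j+o(1)$. In particular, every occurrence of $a_j$ is on.

If $j$ is unsolved, every occurrence of $a_j$ is off, so derivatives through $a_j$ are negligible. The derivative of $s_j\mathsf S_{\rm lo}(s_j)$ is nonnegative when its leading factor is nonnegative. Otherwise that switch is off and the derivative is negligible. Therefore
$$a_{j+1}+a_{j-1}G_j-o(1)\le\mu_j<\tfrac12,\tag{9}$$
where the second inequality follows from the claim. If $j<L$, then (9) forces $j+1$ to be unsolved too.

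Suppose some index is unsolved, and let $k$ be the first. Then exactly $1,\dots,k-1$ are solved. Up to negligible errors, $a_{j-1}(1-a_j)$ is $1$ for $j=k$ and $0$ otherwise.

At most one index is selected, so each occurrence of $\vartheta$ has $\partial_b\vartheta=O(q)$ and $\partial_p\vartheta=O(1)$. Consequently,
$$\partial_bV=q^3e_k+O(q^2),\qquad\partial_pV=q^3v_k+O(q).$$
The claim gives $b^\alpha=e_k+o(1)$ and $p^\alpha=v_k+o(1)$. Every occurrence of $\vartheta$ is then $1+o(1)$, so $a_{k-1}G_k=1-o(1)$. This contradicts (9). ∎

### 5.4 Hiding the Later Stages

**Lemma 5.** Let $\mathsf K\in\mathcal U_2$ and $k\le L$. Suppose that, for every $\alpha$,
$$\langle v_k,p^\alpha\rangle\le0.1\qquad\text{and}\qquad\langle\omega_j,z_j^\alpha\rangle\le0.1\quad\text{for all }j\ge k.$$
Then, up to a negligible error,
$$V=V_k+q^3a_{k-1}\langle v_k,p^*\rangle,\tag{10}$$
where $V_k$ and $a_{k-1}\in[0,1]$ depend only on $\mathsf K$ and $(v_j,\omega_j)_{j<k}$.

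*Proof.* Define $G_j'$ as $G_j$, but with $\vartheta$ replaced by its $j$th summand. If $j$ is not selected, both $G_j$ and $G_j'$ are negligible. If $j$ is selected, the discarded summands are negligible. In either case $G_j-G_j'$ is negligible, and $G_j'$ involves no hidden vector except $v_j$.

For $j\ge k$, both $a_j$ and $\mathsf S_{\rm lo}(s_j)$ are off. The summands of (5) with $j>k$ are therefore negligible. The last switch in $G_k'$ has arguments at most $0.1$ and is also off. Thus summand $k$ reduces to $q^3a_{k-1}(b_k+\langle v_k,p^*\rangle)$.

Let $V_k$ be $q^3a_{k-1}b_k$ plus the first $k-1$ summands, with $G_j'$ in place of $G_j$ and zero in place of $a_k$. This proves (10). ∎

### 5.5 Bounding the Learner's Progress

Put
$$\varrho=2\delta q^3\Lambda,\qquad T_0=10^{-5}d^2/\varrho^2.$$
Fix a learner using at most $T\le LT_0/2=e^{O(\ell)}$ samples.

*An idealized run.* Use the unconditioned draw, and maintain a counter $k$, initially $1$. Before every sample, and also when the learner announces its output, check its controller as follows.

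1. If the controller is outside $\mathcal U_2$, stop.
2. While $k\le L$ and $\langle v_k,p^\alpha\rangle>0.1$ for some $\alpha$, increase $k$ by one.
3. If $k=L+1$, stop.

To generate a cost, use (4) with $V$ replaced by the right side of (10). Drop $\Delta$, and clip $\gamma_+$ to $[-\Lambda,\Lambda]$.

Say that a key is *guessed* if, after step 2 of some check, $\langle\omega_j,z_j^\alpha\rangle>0.1$ for some $j\ge k$. As long as $k\le j$, the run does not use $\omega_j$. Hoeffding's inequality and a union bound show that a key is guessed with probability at most $(T+1)LMe^{-\Omega(q)}$, which is negligible.

*Coupling with the real run.* Give both runs the same draw, learner randomness, and noises other than $\chi$. Irregular draws and standardized noise coordinates larger than $\ell$ have negligible total probability.

Outside these events, Lemmas 1 and 5 apply until the idealized run stops or a key is guessed. Given equal histories, the next two costs differ negligibly before $\chi(t)$ is added. This variable is exponential with mean $2$, and shifting its law by $y$ changes it by at most $|y|/2$ in total variation. We can therefore couple the two values of $\chi(t)$, conditionally on everything generated before them, so that the costs agree except with negligible probability. A union bound handles all $T$ steps.

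If the real run succeeds, all its controllers lie in $\mathcal U_2$ by Lemma 3. Its output has $\langle\omega_L,z_L^\alpha\rangle>0.1$ by Lemma 4. Hence
$$\mathbb P(\text{success})\le\mathbb P(\text{the counter reaches }L+1)+o(1).\tag{11}$$

*The duration of one stage.* Condition on the history when the counter first equals $k$, and on $(v_j,\omega_j)_{j<k}$. The vector $v_k$ has not yet been used, so its law is still $\mathcal N(0,I_d/d)$.

Consider the continuation in which the counter is frozen at $k$. It agrees with the idealized run until some copy of $p$ has inner product above $0.1$ with $v_k$. Its costs depend on $v_k$ only through
$$Y_t=\langle v_k,\varrho_t\rangle-\nu(t),\qquad\varrho_t=\delta q^3a_{k-1}\gamma_+(t)p^*,\qquad\|\varrho_t\|\le\varrho.$$

Given the past $Y_t$ and all auxiliary randomness other than $\nu$, the posterior of $v_k$ is Gaussian. Write $\hat v_t$ for its mean and $\Sigma_t\preceq I_d/d$ for its covariance. The mean is a martingale starting at zero, whose increments have conditional second moment
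$$\frac{\|\Sigma_{t-1}\varrho_t\|^2}{1+\varrho_t^\top\Sigma_{t-1}\varrho_t}\le\frac{\varrho^2}{d^2}.$$
Doob's maximal inequality gives
$$\mathbb P\Big(\max_{t\le T_0}\|\hat v_t\|>0.04\Big)\le\frac{10^{-5}}{0.04^2}<0.007.$$

While $\|\hat v_t\|\le0.04$, the event $\langle v_k,p^\alpha\rangle>0.1$ requires a centered Gaussian of variance at most $2/d$ to exceed $0.05$. This has negligible probability, even after a union bound over copies and checks. Thus stage $k$ is completed with at most $T_0$ samples with probability at most $0.01$.

*Conclusion.* If all stages are completed with at most $LT_0/2$ samples, at least $L/2$ of them use at most $T_0$ samples. The expected number of such stages is at most $0.01L$. By Markov's inequality and (11), the success probability is at most $0.02+o(1)\le0.1$. Finally,
$$\frac{LT_0}{2}\ge\ell^{-O(1)}\frac{n_K^2}{\epsilon}\min\{n_K,\epsilon^{-1/2}\}.$$
This proves Theorem 1. ∎

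## 6 Proof of Theorem 2

Both parts use the following lemma, proved in Appendix B.

**Lemma 6 (Surrogate and sweeps).**

1. On $\mathcal Q^1$, $0\le f\le J\le2f$. On $\mathcal Q^0$, $\|\nabla f-\nabla J\|\le\sqrt\epsilon/2$.
2. If $\mathsf K\in\mathcal Q^0$ and $\|D\|\le\xi_0$, then
$$f(\mathsf K+D)\le f(\mathsf K)+\langle\nabla f(\mathsf K),D\rangle+\tfrac\phi2\|D\|^2.$$
3. A sweep within distance $r$ of $\mathcal Q^0$ runs only controllers in $\mathcal Q^1$. At such a point, $|\partial_if|\le\sigma$. The errors $\zeta_i=\hat g_i-\partial_if$ are independent and centered, and
$$\|\zeta_i\|_{L^k}\le k\sigma\quad(k\in\mathbb N),\qquad\mathbb Ee^{\lambda\zeta_i}\le e^{\lambda^2\sigma^2}\quad(|\lambda|\le1/\sigma).$$

### 6.1 Analysis of Algorithm 1

*Descent and safety.* Call iteration $s$ *accurate* if $\|g_s-\nabla f(\mathsf K_s)\|\le\sqrt\epsilon/8$. An accurate iteration that does not stop lowers $f$ by at least
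$$\eta\sqrt\epsilon/4-\phi\eta^2/2\ge\eta\sqrt\epsilon/8.$$
Inductively, the next iterate lies in $\mathcal Q^1$ and has $J\le2f\le2J_0$, so it lies in $\mathcal Q^0$. If all iterations are accurate, the algorithm stops within $S$ iterations, because $f(\mathsf K_0)\le5$. Its output has $\|\nabla f\|\le\sqrt\epsilon/2$, so it succeeds.

*Accuracy.* Stop the analysis at the first inaccurate iteration, and set all later errors to zero. By exact interpolation, (3) is unbiased for $\nabla f(\mathsf K_s)-\nabla f(\mathsf K_{s-1})$. Thus the error of $g_s$ is a martingale sum of weighted sweep errors since the last restart.

Burkholder's inequality [22] states that martingale differences $d_j$ in a Hilbert space satisfy, for $k\ge2$,
$$\Big\|\sum_jd_j\Big\|_{L^k}\le(k-1)\Big\|\Big(\sum_j\|d_j\|^2\Big)^{1/2}\Big\|_{L^k}.$$
By Minkowski's inequality, the right side is at most $k(\sum_j\|d_j\|_{L^k}^2)^{1/2}$, and one sweep error has $L^k$ norm at most $k\sigma\sqrt{n_K}$.

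Appendix B shows that $|\pi_j'|\le8H^2$. The weights in (3) are therefore at most $8H^2\eta/r\le16H^2/m$. Hence the error of $g_s$ has $L^k$ norm at most
$$k^2\sigma\sqrt{\frac{n_K\big(1+256H^4(2H+1)\big)}{mn_b}}.$$
Take $k=\lceil\log(10S)\rceil=O(H)$, and let $n_b$ be the least positive integer making this at most $\sqrt\epsilon/(8e)$. Each iteration is then the first inaccurate one with probability at most $e^{-k}\le1/(10S)$.

*Resources.* We have $mn_b\le H^{O(1)}n_K/(\xi_0^2\epsilon)$. There are $O(1/(\xi_0\sqrt\epsilon))$ restarts, and each restart period uses $O(Hmn_b)$ sweeps. This gives the sample bound.

For the distributed implementation, process the gradient coordinates in turn. Each agent accumulates the prescribed weighted sum of its own costs. One tree summation and broadcast delivers the average to the owner of that coordinate, and one more per iteration computes $\|g_s\|$. Each agent needs only counters and its own parts of the current and previous vectors. The number of rounds is $O(Nn_KS)$, where $S=O(H^4/(\xi_0^2\epsilon))$. This proves the claims for Algorithm 1.

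### 6.2 Analysis of Algorithm 2

**Lemma 7 (A finite model class).** For every $S\ge1$ there is a set $\mathcal F$, depending only on known quantities, with
$$\log|\mathcal F|=O\big(n_K^2H^3\log(\Gamma HS)\big).$$
Some $f^*\in\mathcal F$ satisfies $\|\nabla f^*-\nabla f\|_\infty\le1/(100n_KS)$ on the ball $\|\mathsf K-\mathsf K_0\|\le S$.

The proof is in Appendix C. For a large constant $C_1$, set
$$\Upsilon=C_1n_K^2H^4\log\Gamma,\quad\mathcal E=32\sigma^2(\Upsilon+5),\quad\eta=1/\mathcal E,\quad S=\lceil880\mathcal E/\epsilon\rceil.$$
Since $\log S=O(\log C_1+H+\log\Gamma)$, Lemma 7 gives $\log|\mathcal F|\le\Upsilon$. Also $\eta\le1/\phi$, and every step has length at most $\eta\sigma\sqrt{n_K}\le\xi_0\le1$. All iterates therefore remain in the ball of Lemma 7.

*Prediction error.* Stop the analysis if an iterate leaves $\mathcal Q^0$. Number the coordinate predictions consecutively by $t$. Let $\mu_t$ be the true partial derivative, $\zeta_t$ its measurement error, and $\hat p_t$ the weighted prediction. Put $\Delta_{t,f'}=p_{t,f'}-\mu_t$ and $\gamma=1/(8\sigma^2)$. The weights are proportional to the summands of
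$$Z_t=\sum_{f'\in\mathcal F}\exp\Big(-\gamma\sum_{j\le t}(\Delta_{j,f'}^2-2\Delta_{j,f'}\zeta_j)\Big).$$

For $|\Delta|\le2\sigma$, Lemma 6 gives
$$\mathbb Ee^{-\gamma\Delta^2+2\gamma\Delta\zeta_t}\le e^{-\gamma\Delta^2/2}\le1-\gamma\Delta^2/4.$$
Averaging over the weights and applying Jensen's inequality shows that
$$Z_t\exp\Big(\frac\gamma4\sum_{j\le t}(\hat p_j-\mu_j)^2\Big)$$
is a nonnegative supermartingale. With probability at least $0.98$, it never exceeds $50|\mathcal F|$.

For the candidate $f^*$, the sum $\gamma\sum_j(\Delta_{j,f^*}^2+2|\Delta_{j,f^*}\zeta_j|)$ has expectation at most $0.01$. So with probability at least $0.99$, we have $Z_t\ge1/e$ for all $t$. On both events, which together have probability at least $0.97$,
$$\sum_s\|g_s-\nabla f(\mathsf K_s)\|^2\le32\sigma^2(\log|\mathcal F|+\log50+1)\le\mathcal E.\tag{12}$$

*Descent and safety.* Lemma 6 and $\eta\le1/\phi$ give
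$$f(\mathsf K_{s+1})\le f(\mathsf K_s)-\frac\eta2\|\nabla f(\mathsf K_s)\|^2+\frac\eta2\|g_s-\nabla f(\mathsf K_s)\|^2.$$
By (12), every new iterate has $f\le J_0+1/2$. It lies in $\mathcal Q^1$, so it has $J\le2J_0+1$ and lies in $\mathcal Q^0$. Thus the analysis is never stopped.

Summing the descent inequality gives $\sum_s\|\nabla f(\mathsf K_s)\|^2\le11\mathcal E$. At most a fraction $0.05$ of the iterates have $\|\nabla f\|^2>\epsilon/4$. The algorithm therefore succeeds with probability at least $0.92$.

It uses $S$ sweeps, which gives the sample bound. The root of the tree keeps the weights. Pipelining the $n_K$ sums and the $n_K$ updates takes $O(n_K+N)$ rounds per iteration. This completes the proof of Theorem 2. ∎

## 7 Conclusions and Future Work

For cost-only learners that stay in $\mathcal Q^1$, on plants with polylogarithmic regularity constants and in the range of Theorem 1, the guarantee (1) can be improved to $\min\{n_K^2\epsilon^{-3/2},n_K^3\epsilon^{-1}\}$. Up to logarithmic factors, it can be improved no further.

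We leave open whether the second branch is attainable in polynomial time. It would also be useful to know whether the lower bound persists for well-conditioned $Q$, $R$ and $\Sigma_w$, or for learners allowed to run any stabilizing controller.

## Appendix A. Proof of Lemma 1

Let $\mathsf D$ be the unit delay. Put $\lambda=h^2\ell^3$, $\tau=(h+2)(\lambda+1)$, and
$$\Phi_\pm=\mathsf D\Big(\frac{1\pm\mathsf D}2\Big)^\lambda.$$
Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for norms of the coefficient sequence of a filter. Then
$$\|\Phi_\pm\|_1=1,\qquad\|\Phi_+\Phi_-\|_1=\big\|4^{-\lambda}(1-\mathsf D^2)^\lambda\big\|_1=2^{-\lambda}.$$

*The basic plant.* The level-zero node emits a state $e(t)$ driven only by unit-variance noise. Every other node $i$, with circuit weights $\Theta_{ij}$, has a state
$$y_i=\Phi_+\sum_j\Theta_{ij}o_j+\mathbf 1_{\{i\text{ is a gain node}\}}\Phi_-e,$$
where $o_j$ is the signal emitted by node $j$. A gain node is an agent that observes $y_i$ and emits $o_i=u_i=\mathsf K_iy_i$. Any other node emits $y_i$. Add *tie states* $\Phi_-Eu$.

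The filters are strictly causal. They are realized in the form $x(t+1)=Ax(t)+Bu(t)+w(t)$ by storing $\lambda$ delayed values of each signal below level $h$.

Induction on the level $k$ gives
$$o_i=\Big(\operatorname{val}_i(\mathsf K)\,\Phi_+^k+\mathbf 1_{\{i\text{ is a gain node}\}}\mathsf K_i\Phi_-+\Phi_+\Phi_-\Psi_i\Big)e.$$
Here $\operatorname{val}_i$ is the circuit value of node $i$, and $\|\Psi_i\|_1\le(e^\ell\max\{1,\|\mathsf K\|\})^{O(h)}$. Since all states start at zero, this identity also holds during the transient.

Divide the level-$h$ states by $\|\Phi_+^h\|_2$ and the tie states by $\|\Phi_-^2\|_2$. Both divisors are at least $\tau^{-1/2}$, because these filters have $\ell_1$ norm one and at most $\tau$ terms. Define
$$\gamma_+=\frac{\Phi_+^he}{\|\Phi_+^h\|_2},\qquad\gamma_-=\frac{\Phi_-^2e}{\|\Phi_-^2\|_2}.$$
Both have stationary variance one. The two groups of scaled states equal $P(\mathsf K)\gamma_+$ and $E\mathsf K\gamma_-$, up to filters applied to $e$ with total $\ell_1$ norm at most
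$$2^{-\lambda}\big(e^\ell\max\{1,\|\mathsf K\|\}\big)^{O(h)}.\tag{13}$$

Add unit noise $\nu$ to the first level-$h$ state. Add two isolated unit-noise states, whose squares sum to $\chi$. Give cost weight one to these two states, the level-$h$ states and the tie states. If $J^\circ$ is the stationary cost, the triangle inequality bounds $|\sqrt{J^\circ}-\sqrt F|$ by (13).

*Enforcing Assumption 1.* Put $\kappa=e^{-h\ell^2}$. Add one isolated state with pole $1-1/\tau$. Give independent noise of variance $\kappa^2$ to every state that has none. Add an agent with $\mathcal I_i=\varnothing$ and input matrix $I_n$. This makes $(A,B)$ controllable; the agent has no parameters and always applies zero. Finally, give cost weight $\kappa^2$ to every state and input that has none. Let every local cost equal this total cost.

*Part 1.* The bounds on the dimension and the entries follow from the construction. Apart from the added pole, the graph of $A_{\mathsf K}$ is acyclic, and its paths have fewer than $\tau$ edges. Thus every $\mathsf K$ is stabilizing, and $\tilde\rho_{\mathsf K}=1-1/(2\tau)$.

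The Lyapunov equation gives $\|\hat A_{\mathsf K}\|\le1$. This matrix consists of a block whose $\tau$th power vanishes and the scalar block $1-1/\tau$. Summing the series for each block gives $I\preceq\Xi_{\mathsf K}\preceq4\tau I$. Hence $\beta_0\le16\tau^3$.

*Part 2.* The added noises are independent and the added weights are nonnegative, so $J\ge J^\circ$. Each observed state has variance at least $\kappa^2$, so $J\ge\kappa^4\|\mathsf K\|^2$. If $J\le90$, then $\|\mathsf K\|\le10\kappa^{-2}$. In that case (13) is at most $2^{-\lambda}e^{O(h^2\ell^2)}$, which is negligible, and so $F\le100$.

Now suppose $\|\mathsf K\|_\infty\le3$. A path in the acyclic part visits $O(h)$ node or tie states, and otherwise follows delay lines of weight one. All entries of all powers of $A_{\mathsf K}$ are therefore at most $e^{O(h\ell)}$ in size. It follows that $J-J^\circ\le\kappa^2e^{O(h\ell)}$.

Thus $J-F$ is negligible on $[-3,3]^{n_K}$. It is a polynomial of degree at most $2h$. Markov's polynomial inequality along lines shows that its gradient and Hessian are negligible on $[-2,2]^{n_K}$.

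*Part 3.* Under the stated noise bound, the same path estimate shows that the added noises and weights change a stage cost by at most $\kappa e^{O(h\ell)}$. Together with (13), this gives (4) with negligible $\Delta$. Finally, $|\gamma_+|\le\ell\sqrt\tau=:\Lambda$. ∎

## Appendix B. Proof of Lemma 6

Let $J_t(\mathsf K)=\mathbb Ec(t)$ from the zero state, a polynomial of degree at most $2t$. Let $Q_{\mathsf K}$ be the closed-loop cost matrix. On $\mathcal Q^1$, (2) gives
$$0\le J-J_t=\operatorname{tr}\big(Q_{\mathsf K}A_{\mathsf K}^t\Sigma_{\mathsf K}(A_{\mathsf K}^t)^\top\big)\le\beta_0e^{-2t/\sqrt{\beta_0}}J.$$
For large $C_0$, this implies $f\le J\le2f$.

Recall that $J\le100$ on $\mathcal Q^1$. Apply Markov's polynomial inequality to $J_{t+1}-J_t$ on segments of half-length $\xi_0$ centered in $\mathcal Q^0$. The differentiated series converges uniformly, and
$$\|\nabla J-\nabla f\|\le\frac{100\beta_0}{\xi_0}\sum_{t\ge H}(2t+2)^2e^{-2t/\sqrt{\beta_0}}\le\frac{\sqrt\epsilon}2.$$
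Applying the same inequality twice to $f$ bounds its second derivative on these segments by $100(2H)^4/\xi_0^2=\phi$. This proves parts 1 and 2.

For part 3, every controller in the sweep is within $2r=\xi_0$ of $\mathcal Q^0$. Discrete orthogonality of Chebyshev polynomials gives
$$\pi_k(t)=\frac1{2H+1}\Big(1+2\sum_{j=1}^{2H}T_j(\theta_k)T_j(t)\Big).$$
Hence $|\pi_k|\le2$ and $|\pi_k'|\le8H^2$ on $[-1,1]$.

Each $\hat c$ is a nonnegative combination of squared standard Gaussians with mean at most $100$. Thus $\|\hat c\|_{L^k}\le100k$, and $\|\hat g_i\|_{L^k}=O(kH^3/\xi_0)$. The bounds on the mean and the centered moments follow. Expanding the exponential and using $k!\ge(k/e)^k$ gives the moment generating function bound when $C_0$ is large. ∎

## Appendix C. Proof of Lemma 7

Discard agents without parameters, since their inputs vanish. Stack the remaining observations and inputs at times $1,\dots,H$ into $\mathbf y$ and $\mathbf u$. Each has dimension at most $n_KH$.

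Let $\mathbf y^0$ and $c^0$ be the observations and final cost under zero input. Linearity gives
$$\mathbf y=\mathbf y^0+\mathbf G\mathbf u,\qquad c(H)=c^0+2\mathbf l^\top\mathbf u+\mathbf u^\top\mathbf M\mathbf u.$$
Here $\mathbf G$ is strictly block lower triangular, $\mathbf M$ is deterministic, and $\mathbf l$ is linear in the noise.

Write $\mathbf u=\mathbf K\mathbf y$, where $\mathbf K$ is block diagonal and linear in $\mathsf K$. Then $\mathbf u=\mathbf T\mathbf y^0$ with $\mathbf T=\sum_{t<H}(\mathbf K\mathbf G)^t\mathbf K$. Therefore
$$f=\mathbb Ec^0+2\operatorname{tr}\big(\mathbf T\,\mathbb E[\mathbf y^0\mathbf l^\top]\big)+\operatorname{tr}\big(\mathbf M\mathbf T\,\mathbb E[\mathbf y^0\mathbf y^{0\top}]\,\mathbf T^\top\big).$$

The unknowns in this formula are $O(n_K^2H^2)$ numbers, each of size at most $(\Gamma H)^{O(H)}$. On the stated ball, the derivative of any $\partial_if$ with respect to any unknown is at most $(\Gamma HS)^{O(H)}$ throughout this range of values.

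Let $\mathcal F$ consist of the polynomials obtained by placing each unknown on a grid of mesh $(\Gamma HS)^{-C_2H}$ within its range, for a large constant $C_2$. Rounding the true values gives $f^*$, and counting grid points gives the bound on $|\mathcal F|$. ∎
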